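# The Optimal Regret Exponent of Generalized Global Bandits in Any Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a generalized global bandit, each of $K$ arms returns $J$ sub-rewards whose means are known functions of one unknown parameter. Shen, Zhou, Tekin and van der Schaar bounded the total regret for a scalar parameter by $O(JK^{1+4\gamma_1}\delta^{-4\gamma_1})$, where $\delta$ is the distance to the decision boundary and $\gamma_1>1$ is the identifiability exponent. We determine the best exponent of $\delta$ that is attainable uniformly in $K$, for a parameter of any dimension $d$. Let $p=d-1$ if the sub-rewards are monotonic in each coordinate, and $p=d$ otherwise. For $p<\gamma_1$, which includes the scalar model, the optimal order is $\delta^{-\gamma_1}$. For $p>\gamma_1$ it is $\delta^{-\beta}$, where $(\beta+p)(\beta+\gamma_2)=2\gamma_1(p+\gamma_2)$ and $\gamma_2$ is the Hölder exponent. In that regime we also find the exact power of $K$ needed to retain the exponent $\gamma_1$. The bounds match up to constants, except for one logarithmic factor at $p=\gamma_1$. Our policy needs neither $\delta$ nor the horizon, and switching costs do not change its order of regret.**

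***Index Terms*—Multi-armed bandit, bounded regret, adaptation, monotone search, switching cost.**

## I. Introduction

A small base station that tunes its own transmit power observes coverage and leakage at the power level it uses. These observations depend on a few physical quantities common to all levels, so each level is informative about the others. Shen *et al.* [1] formalized this situation as the generalized global bandit (GGB) and proved that its regret can be kept finite over an infinite horizon.

Their main theorem concerns a scalar parameter. It gives a bound of order $JK^{1+4\gamma_1}\delta^{-4\gamma_1}$, where the *margin* $\delta$ measures how far the parameter can move before the best arm changes. A second theorem covers two dimensions. Higher dimensions and lower bounds are not treated.

We ask for the best bound of this form. The answer depends on an *effective dimension* $p$, which is $d$ in general and $d-1$ for monotonic sub-functions. Define

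$$
\Psi(\delta)=\begin{cases}\delta^{-\gamma_1},&p<\gamma_1,\\ \delta^{-\gamma_1}\ln(2/\delta),&p=\gamma_1,\\ \delta^{-\beta},&p>\gamma_1,\end{cases}\tag{1}
$$

where $\beta$ is the positive root of

$$(\beta+p)(\beta+\gamma_2)=2\gamma_1(p+\gamma_2).\tag{2}$$

For example, take $d=3$, $\gamma_1=2$ and $\gamma_2=1$. The optimal exponent is $2$ with monotonicity and $\sqrt{17}-2$ without it.

Our contributions are the following.

- We give a *multi-scale* policy with total regret $O(\Psi(\delta))$, with a constant free of $K$ and $J$. In the model of [1, Theorem 1], this divides the exponent by four and removes the factor $JK^{1+4\gamma_1}$.
- For $p>\gamma_1$, a second tuning of the policy has regret $O(K^{(1-\gamma_1/p)/2}\delta^{-\gamma_1})$.
- We prove that both bounds are optimal among guarantees that hold at all parameters simultaneously. The exception is the logarithm at $p=\gamma_1$, which we do not show to be necessary.
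- We show that the expected number of arm switches obeys the same upper bounds.

Section II reviews earlier work. Section III contains the model, the policy and all proofs. Section IV returns to coverage optimization, and Section V concludes.

## II. Related Work

### A. Bounded Regret With a Shared Parameter

Atan *et al.* [2] introduced global bandits, which are the case $d=J=1$. Their greedy analysis gives order $\delta^{-(2\gamma_1-\gamma_2)}$, up to logarithms and powers of $K$. Our exponent is smaller than $2\gamma_1-\gamma_2$ in every dimension. Shen *et al.* [1] added decomposable rewards. Their two-dimensional bound grows as $JK^3$ and assumes local conditions on intersecting contours. In dimension two and above we use a global identifiability condition instead.

For general structured bandits, Lattimore and Munos [3] obtain bounded regret when the mean of the best arm certifies its optimality. Their bound is a sum over arms of inverse gaps, multiplied by a logarithm. Further bounded-regret results appear in [4]–[6], and [7] characterizes when the greedy rule has sublinear regret. To our knowledge, the dependence of the optimal margin exponent on the dimension has not been determined before.

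### B. The Cost of Adaptation

Lattimore [8] characterized the regret that must be conceded against some arms in order to favor another. Locatelli and Carpentier [9] and Hadiji [10] found a related cost of adapting to unknown smoothness. Our lower bound applies the testing argument of these papers inside a region that the data cannot yet resolve.

Our search follows [10] in moving from fine grids to coarse ones and in summarizing a phase by a randomly chosen past action. For unstructured arms, Lemma 3 below is a guarantee of the kind proved in [8]. The version given here also exploits monotonicity and controls switches, with no logarithmic loss.

### C. Ordered Search and Threshold Tests

The order $M^{d-1}$ is classical for noiseless search in a product of $d$ chains of length $M$; see Linial and Saks [11] and Dereniowski *et al.* [12]. We borrow the idea of querying a central element, and adapt it to noisy queries that are paid for in regret. Playing an arm until a sequential test finds it below a threshold is also used in satisficing bandits [13]. The standard probabilistic inequalities used below can be found in [14].

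## III. Generalized Global Bandit Model and the Multi-Scale Policy

### A. The Baseline Formulation

The unknown parameter $\theta_*$ lies in $\Theta=[0,1]^d$, and $\|\cdot\|$ is the maximum norm. At time $t$ the forecaster plays one of $K$ arms, denoted $I_t$, and observes $(X_t^1,\ldots,X_t^J)\in[0,1]^J$. Given the past and $I_t=k$, this vector has a fixed distribution with mean $m_k(\theta_*)$. The functions $m_k=(\mu_{1,k},\ldots,\mu_{J,k})$ are known. The coordinates of one observation may be dependent.

The reward is $X_t=\sum_j\alpha_jX_t^j$, and its mean function is $\mu_k=\sum_j\alpha_j\mu_{j,k}$. The known weights are nonnegative and sum to one. Arbitrary real weights reduce to this case by reflecting sub-rewards and rescaling, which multiplies the regret bounds by $\sum_j|\alpha_j|$.

Write $\Delta_k(\theta)=\max_l\mu_l(\theta)-\mu_k(\theta)$ and $\mu^*=\max_l\mu_l(\theta_*)$. The regret is

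$$\mathsf{Reg}(T)=\mathbb E\sum_{t=1}^T\Delta_{I_t}(\theta_*).$$

For $x\in\mathbb R^J$, let $|x|_J=(J^{-1}\sum_jx_j^2)^{1/2}$.

*Assumption 1:* There are $D_1,D_2>0$ and $0<\gamma_2\le1<\gamma_1$ such that, for all $j,k,\theta,\theta'$:

1. **(Hölder continuity)** $|\mu_{j,k}(\theta)-\mu_{j,k}(\theta')|\le D_2\|\theta-\theta'\|^{\gamma_2}$.
2. **(Joint identifiability)** $|m_k(\theta)-m_k(\theta')|_J\ge D_1\|\theta-\theta'\|^{\gamma_1}$.

*Assumption 2:* **(Monotonicity)** Each $\mu_{j,k}$ has a sign vector $\sigma(j,k)\in\{-1,1\}^d$ such that it is nondecreasing in $\sigma_i(j,k)\theta_i$ for every coordinate $i$.

Models satisfying Assumption 1 form the *general class*, with $p=d$. Models satisfying both assumptions form the *monotonic class*, with $p=d-1$. The model of [1, Theorem 1] has $d=1$ and imposes the identifiability inequality on every sub-function separately, so it belongs to both classes. When $d=1$, both values of $p$ give the same $\Psi$, and we run the policy with $p=1$.

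The notation $A\lesssim B$ means $A\le CB$, where $C$ depends only on $d,\gamma_1,\gamma_2,D_1,D_2$.

The margin $\delta(\theta)$ is the largest $\rho\in[0,1]$ such that a single arm is optimal at all points of $\Theta$ within distance $\rho$ of $\theta$. Fix such an arm and call it $k(\theta)$. Put $\delta=\delta(\theta_*)$. This number is positive whenever the best arm is unique, and for $d=1$ it is at least the $\delta$ of [1].

For a closed box $Q\subset\Theta$, let $k_Q$ be an arm minimizing $\max_{\theta\in Q}\Delta_k(\theta)$.

*Proposition 1:* The function $\delta(\cdot)$ is 1-Lipschitz. If $Q$ contains $\theta_*$ and has diameter at most $w$, then

$$\Delta_{k_Q}(\theta_*)\le2D_2w^{\gamma_2}\mathbb 1\{w>\delta\}.\tag{3}$$

*Proof:* The ball of radius $\delta(\theta)$ about $\theta$ contains the ball of radius $\delta(\theta)-\|\theta-\theta'\|$ about $\theta'$. This gives the first claim. The arm $k(\theta_*)$ has gap at most $2D_2w^{\gamma_2}$ throughout $Q$, and gap zero there if $w\le\delta$. The definition of $k_Q$ now gives (3). ■

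We will also use a maximal inequality. If $Y_1,Y_2,\ldots\in[0,1]$ are i.i.d. with mean at least $y$, then for $\nu,x>0$,

$$\Pr\Big\{\exists s:\ \sum_{t=1}^s(y-\nu/8-Y_t)\ge x/\nu\Big\}\le e^{-x}.\tag{4}$$

Indeed, Hoeffding's lemma shows that the exponential of $\nu$ times the sum is a supermartingale, and Ville's inequality applies.

### B. Threshold Scans With Decomposable Rewards

*1) Model and Algorithm:* A *grid* divides a box in $\Theta$ into $M^d$ congruent closed cells, indexed by $\{1,\ldots,M\}^d$. A *list* is either a single arm or a grid. The arms of a grid are the arms $k_Q$ of its cells.

The *value* $v_G$ of a single-arm list is that arm's mean at $\theta_*$. The value of a grid containing $\theta_*$ is $\mu_{k_{Q_*}}(\theta_*)$, where $Q_*$ is a fixed cell containing $\theta_*$. Other grids have no value. Values appear only in the analysis.

A scan looks for an arm with mean close to or above a threshold $\tau$. Under monotonicity, a low sub-reward rules out a whole orthant of parameters. We cannot choose which orthant, so we need a cell with many candidates in all of them. For cell indices, write $Q'\succ_\sigma Q$ if $\sigma_i(Q'_i-Q_i)>0$ for all $i$. Let $C_0=d4^d$.

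*Lemma 1:* Let $b\ge1$ be an integer, and let $P$ be a set of more than $C_0bM^{d-1}$ cells. Then some $Q\in P$ has, for every $\sigma\in\{-1,1\}^d$, at least $b^d$ cells $Q'\in P$ with $Q'\succ_\sigma Q$.

*Proof:* The hypothesis forces $b\le M$. Call $Q\in P$ *$\sigma$-poor* if it has fewer than $b^d$ such cells.

Cut the index set into blocks of side $b$, allowing smaller blocks at the boundary. There are at most $2M/b$ blocks per side, and they form at most $d(2M/b)^{d-1}$ diagonals in direction $\sigma$.

On a diagonal, consider the first block containing a $\sigma$-poor cell $Q$. Every cell $Q'$ in a later block satisfies $Q'\succ_\sigma Q$, so the later blocks contain fewer than $b^d$ cells of $P$. Hence the diagonal has at most $2b^d$ cells that are $\sigma$-poor.

Summing over diagonals and signs, the number of cells that are poor for some $\sigma$ is at most

$$2^d\cdot d(2M/b)^{d-1}\cdot2b^d=C_0bM^{d-1}<|P|.$$

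■

Group the sub-rewards of arm $k$ by direction:

$$f_{k,\sigma}=\sum_{j:\sigma(j,k)=\sigma}\alpha_j\mu_{j,k},\qquad Y_t^\sigma=\sum_{j:\sigma(j,k)=\sigma}\alpha_jX_t^j.$$

Let $x_Q$ maximize $\mu_{k_Q}$ over $Q$. A *trial* is a run of plays of one arm. Each sum in Algorithm 1 is over the current trial.

> **Algorithm 1:** Scan of a list $G$, with $\tau,\epsilon\in(0,1]$ and $z\ge1$.
>
> **Pruning.** Perform this step only if $G$ is a grid, $p=d-1\ge1$ and $K>M^p$.
>
> Set $A=\{Q:\mu_{k_Q}(x_Q)\ge\tau\}$. While $|A|\ge2C_0M^{d-1}$, start a new *stage* with $b=\lfloor|A|/(2C_0M^{d-1})\rfloor$ and $P=A$. Within the stage, repeat the following while $|P|>C_0bM^{d-1}$.
>
> 1. By Lemma 1, choose $Q\in P$ and, for each $\sigma$, a set $S_\sigma\subset P$ of exactly $b^d$ cells $Q'\succ_\sigma Q$.
> 2. Play $k_Q$ until, for some $\sigma$,
> $$\sum_t\big(f_{k_Q,\sigma}(x_Q)-2^{-d}\epsilon/8-Y_t^\sigma\big)\ge2^d(z+\ln b)/\epsilon.$$
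> 3. For one such $\sigma$, delete $S_\sigma$ from $A$. Delete all $2^d$ sets from $P$.
>
> When pruning is over, keep only the arms of the cells in $A$.
>
> **Plain trials.** Play each distinct remaining arm in turn, until $\sum_t(\tau-\epsilon/8-X_t)\ge z/\epsilon$.

A scan may run forever. The procedure that calls it will interrupt it.

*2) Shortfall Analysis:* Call $\sum_t(\tau-\epsilon/8-X_t)$, taken over all rounds of the scan so far, its *shortfall*.

*Lemma 2:* There is a constant $C_1\ge2$, depending only on $d$, with the following property. Set $N_G=C_1\min\{K,M^p\}$ for a grid and $N_G=C_1$ for a single arm.

1. The scan makes at most $N_G$ trials, and its shortfall never exceeds $N_Gz/\epsilon$.
2. If $v_G\ge\tau$, the probability that the scan ever ends is $\lesssim e^{-z}$.

*Proof:* A sum overshoots its barrier by at most one, so a plain trial has shortfall at most $2z/\epsilon$. By (4), a plain trial of an arm with mean at least $\tau$ ends with probability at most $e^{-z}$. This proves the lemma when there is no pruning.

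Now consider a pruning stage that starts with $m$ cells. The sets $S_\sigma$ are disjoint. At least $m/2$ cells leave $P$ during the stage, and a fraction $2^{-d}$ of them leave $A$. Thus $|A|$ shrinks by a factor of at most $1-2^{-d-1}$ per stage. Since $b\ge m/(4C_0M^{d-1})\ge1/2$, a geometric summation gives

$$\sum_{\text{stages}}\frac{1+\ln b}{b}\le C(d).\tag{5}$$

The stage makes at most $m/(2b)^d\le4C_0M^{d-1}/b$ trials, because $d\ge2$. In each trial, $\sum_\sigma f_{k_Q,\sigma}(x_Q)\ge\tau$. The trial's shortfall is therefore at most the total of the $2^d$ monitored sums, which is at most $2\cdot4^d(z+\ln b)/\epsilon$. Fewer than $2C_0M^{d-1}$ plain trials follow. Together with (5), this proves the first claim.

Suppose $v_G\ge\tau$. Then $Q_*$ starts in $A$. In any stage it belongs to a set $S_\sigma$ in at most one trial, since it then leaves $P$. That set is chosen before the trial begins. Since $Q_*\succ_\sigma Q$, monotonicity gives $f_{k_Q,\sigma}(\theta_*)\ge f_{k_Q,\sigma}(x_Q)$. By (4) with $\nu=2^{-d}\epsilon$, the conditional probability of deleting $Q_*$ from $A$ in that trial is at most $e^{-z}/b$.

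The scan can end only if $Q_*$ is deleted from $A$ or the plain trial of $k_{Q_*}$ ends. The second claim follows from (4) and (5). ■

### C. Multi-Dimensional Global Parameters

*1) Model and Algorithm:* The optimal mean is unknown, so Algorithm 2 chooses the thresholds by a noisy bisection. Each list $G$ has a *tolerance* $\lambda_G>0$ and takes part until the precision falls below it. We require that the smallest tolerance $\lambda_{\min}$ be at most one, and that only finitely many tolerances be at most one.

> **Algorithm 2:** Search over a collection of lists, with a default arm.
>
> Set $u_0=0$ and $\epsilon_i=(3/4)^i$. Run phases $i=0,1,\ldots$ while $\epsilon_i\ge\lambda_{\min}$.
>
> 1. Call $G$ *active* if $\lambda_G\le\epsilon_i$. Set
> $$z_{G,i}=1+2\ln\frac{\epsilon_i}{\lambda_G},\qquad H_i=\sum_{G\text{ active}}\frac{N_Gz_{G,i}}{\epsilon_i},\qquad s_i=\Big\lceil\frac{8H_i}{\epsilon_i}\Big\rceil.$$
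> 2. Scan the active lists in turn, with parameters $\tau_i=u_i+3\epsilon_i/4$, $\epsilon_i$ and $z_{G,i}$.
> 3. If the phase reaches $s_i$ rounds, stop it, declare *success*, and set $u_{i+1}=u_i+\epsilon_i/4$. If all scans end earlier, declare *failure* and set $u_{i+1}=u_i$.
>
> Return the arm played in a uniformly random round of the last successful phase. If no phase succeeded, return the default arm.

The policy runs in epochs indexed by $n=1,2,4,\ldots$. Put

$$r_n=n^{-1/(2\gamma_1)},\qquad w_\ell=2^{-\ell}r_n\quad(\ell=0,1,\ldots).$$

Here $r_n$ is the scale of the estimation error in epoch $n$. A *schedule* consists of numbers $B_n\ge\sqrt n$ and $F_n(\ell)\in(0,\infty]$ satisfying

$$F_n(0)\le B_n,\qquad\sum_{\ell\ge0}\frac{n\min\{K,2^{p\ell}\}}{F_n(\ell)}\lesssim B_n.\tag{6}$$

The number $B_n$ is the exploration budget. The number $F_n(\ell)$ is the additional regret accepted when the margin is about $w_\ell$.

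> **Algorithm 3:** The multi-scale policy.
>
> Start from any $\hat\theta\in\Theta$. For $n=1,2,4,\ldots$:
>
> 1. Set $k_0=k(\hat\theta)$ and $\kappa=(1+\delta(\hat\theta)/r_n)^{4\gamma_1}$. Give the list $\{k_0\}$ tolerance $1/(\kappa\sqrt n)$.
> 2. For integers $a,\ell\ge0$ with $F_n(\ell)<\infty$, let $G_{a,\ell}$ be the grid on $\{\theta\in\Theta:\|\theta-\hat\theta\|\le2^ar_n\}$ with $M=2^{a+\ell+1}$. Give it tolerance
> $$\lambda_{a,\ell}=\kappa\,2^{(p+1)a}\,\frac{B_n+F_n(\ell)}{n}.$$
> 3. Run Algorithm 2 on these lists, with default arm $k_0$. Let $k$ be the returned arm.
> 4. Play $k$ for $n$ rounds, and let $\bar X$ be the average sub-reward vector of these rounds. Replace $\hat\theta$ by a minimizer of $|m_k(\theta)-\bar X|_J$ over $\Theta$.

The cells of $G_{a,\ell}$ have diameter at most $w_\ell$. Grids with large $a$ protect against a poor estimate. The factor $\kappa$ reduces exploration once $\hat\theta$ lies deep inside an optimality region.

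Since $N_{G_{a,\ell}}\lesssim2^{pa}\min\{K,2^{p\ell}\}$, condition (6) gives

$$\sum_{a,\ell}\frac{N_{G_{a,\ell}}}{\lambda_{a,\ell}}\lesssim\frac{B_n}{\kappa},\qquad\lambda_{a,\ell}\ge\frac{\kappa B_n}{n}\ge\frac{\kappa}{\sqrt n}.\tag{7}$$

In particular, the requirements of Algorithm 2 are met, and every epoch is finite.

We use four schedules. For $p>\gamma_1$, the left side of (2) minus the right side is increasing in $\beta\ge0$. Its values at $\gamma_1$, $p$ and $2\gamma_1-\gamma_2$ are

$$(\gamma_1-p)(\gamma_1-\gamma_2)<0,\qquad2(p-\gamma_1)(p+\gamma_2)>0,\qquad4\gamma_1(\gamma_1-\gamma_2)>0.$$

Hence $\gamma_1<\beta<\min\{p,2\gamma_1-\gamma_2\}$. In this case define

$$\omega_n=n^{-1/(\beta+\gamma_2)}\le r_n,\qquad\Lambda=K^{(1-\gamma_1/p)/2},\qquad\ell_K=\frac{\log_2K}{p}.$$

The definition of $\omega_n$ and equation (2) give

$$n\omega_n^{\gamma_2}=\omega_n^{-\beta},\qquad(r_n/\omega_n)^p\,\omega_n^{-\gamma_2}=r_n^{-\beta}.\tag{8}$$

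Also let $L_n=\lceil\gamma_2^{-1}\log_2(2n)\rceil$.

| Schedule | Case | $B_n$ | $F_n(\ell)$ | $\eta$ |
|---|---|---|---|---|
| S1 | $p<\gamma_1$ | $\sqrt n$ | $w_\ell^{-\gamma_1}2^{-\eta\ell}$ | $(\gamma_1-p)/2$ |
| S2 | $p=\gamma_1$ | $L_n\sqrt n$ | $w_\ell^{-\gamma_1}$ if $\ell\le L_n$, else $\infty$ | not used |
| S3 | $p>\gamma_1$ | $r_n^{-\beta}$ | $w_\ell^{-\beta}(\omega_n/w_\ell)^\eta$ if $w_\ell>\omega_n/2$, else $\infty$ | $(p-\beta)/2$ |
| S4 | $p>\gamma_1$ | $\Lambda\sqrt n$ | $\Lambda w_\ell^{-\gamma_1}2^{-\eta\lvert\ell-\ell_K\rvert}$ | $\min\{\gamma_1,p-\gamma_1\}/2$ |

*Proposition 2:* Each of S1–S4 is a schedule.

*Proof:* The inequalities $B_n\ge\sqrt n$ and $F_n(0)\le B_n$ follow from $r_n^{-\gamma_1}=\sqrt n$ and the facts above. It remains to bound the sum in (6).

For S1, its terms are at most $\sqrt n\,2^{-\eta\ell}$. For S2, it has $L_n+1$ nonzero terms, each at most $\sqrt n$.

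For S3, it is at most

$$nr_n^p\omega_n^{\beta-p}\sum_{\ell:\,w_\ell>\omega_n/2}(\omega_n/w_\ell)^\eta\lesssim nr_n^p\omega_n^{\beta-p}=r_n^{-\beta},$$

where the equality is (8).

For S4, we have $\min\{K,2^{p\ell}\}2^{-\gamma_1\ell}\le\Lambda^22^{-2\eta|\ell-\ell_K|}$. The terms are therefore at most $\Lambda\sqrt n\,2^{-\eta|\ell-\ell_K|}$. ■

*2) Regret Analysis:* We analyze one search, then one epoch, and then sum over epochs.

*Lemma 3:* In Algorithm 2, let $G$ be any list that has a value, and put $\Delta_G=\mu^*-v_G$.

1. Phase $i$ makes at most $H_i$ trials, and its expected regret is $\lesssim H_i\big(1+(\Delta_G+\lambda_G)/\epsilon_i\big)$.
2. The expected gap of the returned arm is $\lesssim\Delta_G+\lambda_G$.

*Proof:* Call phase $i$ a *miss* if it fails although $\tau_i\le v_G$. Let $W$ be the sum of $\epsilon_i/4$ over all misses. When $G$ is active, a miss requires its scan to end. By Lemma 2, this has probability $\lesssim(\lambda_G/\epsilon_i)^2$. Therefore

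$$\mathbb EW\lesssim\sum_{i:\,\epsilon_i\ge\lambda_G}\frac{\lambda_G^2}{\epsilon_i}+\sum_{i:\,\epsilon_i<\lambda_G}\epsilon_i\lesssim\lambda_G.\tag{9}$$

The quantity $u_i+\epsilon_i$ starts at one. A success leaves it unchanged, and a failure lowers it by $\epsilon_i/4$, to $\tau_i$. After a failure that is not a miss, it exceeds $v_G$. It follows that all thresholds lie in $(0,1]$ and that $v_G\le u_i+\epsilon_i+W$. Thus

$$\mu^*-u_i\le\Delta_G+W+\epsilon_i\tag{10}$$

for every $i$, including the index $i_*$ that follows the last phase.

By Lemma 2, phase $i$ makes at most $H_i$ trials and has total shortfall at most $H_i$. Since $\tau_i-\epsilon_i/8\ge u_i$, inequality (10) gives

$$\sum_{t\text{ in phase }i}(\mu^*-X_t)\le H_i+s_i(\Delta_G+W+\epsilon_i).$$

The phase has bounded length, so the expectation of the left side is its expected regret. The first claim follows from (9) and $s_i\le9H_i/\epsilon_i$.

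For the second claim, let

$$\xi_i=\frac1{s_i}\sum_{t\text{ in phase }i}\big(X_t-\mu_{I_t}(\theta_*)\big).$$

In a successful phase, the average reward is at least

$$\tau_i-\epsilon_i/8-H_i/s_i\ge u_{i+1}+\epsilon_i/4.$$

Given the observations, the expected mean of the returned arm is therefore at least $u_{i_*}-\sum_i(\xi_i-\epsilon_i/4)_+$. This also holds if no phase succeeds, because then $u_{i_*}=0$.

The Azuma–Hoeffding inequality gives $\Pr\{\xi_i>x\}\le e^{-2s_ix^2}$. The list with the smallest tolerance is active in every phase, so $s_i\epsilon_i^2/8\ge1+2\ln(\epsilon_i/\lambda_{\min})$. Hence

$$\mathbb E(\xi_i-\epsilon_i/4)_+\le\frac{e^{-s_i\epsilon_i^2/8}}{s_i\epsilon_i}\le\frac{\lambda_{\min}^2}{\epsilon_i}.$$

These terms sum to at most $4\lambda_{\min}$. Now apply (9) and (10), using $\epsilon_{i_*}<\lambda_{\min}\le\lambda_G$. ■

Summing geometrically over the phases in which each list is active also gives

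$$\sum_iH_i\lesssim\sum_G\frac{N_G}{\lambda_G},\qquad\sum_i\frac{H_i}{\epsilon_i}\lesssim\sum_G\frac{N_G}{\lambda_G^2}.\tag{11}$$

*Lemma 4:* Let $\Phi_n(\ell)=F_n(\ell)+nw_\ell^{\gamma_2}\mathbb 1\{w_\ell>\delta\}$. For every schedule and every $\ell$, the expected regret $R_n$ of epoch $n$ satisfies

$$R_n\lesssim\big(B_n+\Phi_n(\ell)\big)(1+\delta/r_n)^{-2\gamma_1}.\tag{12}$$

*Proof:* We may assume $F_n(\ell)<\infty$. Let $\zeta=\|\hat\theta-\theta_*\|$ at the start of the epoch, and let $Z=1+\zeta/r_n$.

We first bound the moments of $Z$. For $n=1$, we have $Z\le2$. For $n\ge2$, the estimate comes from $n/2$ fresh observations of one arm $k$. Identifiability and the minimizing property of $\hat\theta$ give

$$(\zeta/r_n)^{\gamma_1}\le\frac{2\sqrt n}{D_1}\,|\bar X-m_k(\theta_*)|_J.$$

For $q\ge2$, convexity gives $|x|_J^q\le J^{-1}\sum_j|x_j|^q$. Applying Hoeffding's inequality to each coordinate shows that every fixed moment of $Z$ is bounded uniformly in $n$, $J$ and $K$.

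Proposition 1 gives

$$1+\delta/r_n\le\big(1+\delta(\hat\theta)/r_n\big)Z.\tag{13}$$

Now condition on the history before the epoch.

*Case A: $k_0$ is optimal at $\theta_*$.* Apply Lemma 3 with $G=\{k_0\}$, for which $\Delta_G=0$ and $\lambda_G=\lambda_{\min}$. By (7), phases with $\epsilon_i<\kappa/\sqrt n$ play only $k_0$ and have no regret. Every other phase has expected regret $\lesssim H_i$. Moreover,

$$\sum_{i:\,\epsilon_i\ge\kappa/\sqrt n}H_i\lesssim\frac{B_n}{\kappa}+\frac{\sqrt n\,(1+\ln\kappa)}{\kappa}\lesssim\frac{B_n}{\sqrt\kappa}.\tag{14}$$

The first term accounts for the grids, by (7) and the summation used in (11). The second accounts for $\{k_0\}$, whose parameter is $z_{G,i}=1+2\ln(\epsilon_i\sqrt n/\kappa)+4\ln\kappa$.

Step 4 of the policy costs $\lesssim n\lambda_G\le B_n/\kappa$. By (13), the conditional regret of the epoch is therefore

$$\lesssim B_nZ^{2\gamma_1}(1+\delta/r_n)^{-2\gamma_1}.$$

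*Case B: $k_0$ is suboptimal at $\theta_*$.* Then $\delta(\hat\theta)<\zeta$. Thus $\kappa\le Z^{4\gamma_1}$, and (13) gives $1+\delta/r_n\le Z^2$.

Choose the smallest $a\ge0$ with $2^ar_n\ge\zeta$, so that $2^a\le2Z$. The grid $G=G_{a,\ell}$ contains $\theta_*$, and (3) gives

$$n(\Delta_G+\lambda_G)\lesssim\kappa Z^{p+1}\big(B_n+\Phi_n(\ell)\big).$$

By (7) and (11), including the contribution of $\{k_0\}$,

$$\sum_iH_i\lesssim\kappa B_n,\qquad\sum_iH_i/\epsilon_i\lesssim\kappa^2n.\tag{15}$$

Lemma 3 now bounds the conditional regret of the search and of Step 4 by a constant times

$$\kappa B_n+\kappa^2n(\Delta_G+\lambda_G)\lesssim Z^{12\gamma_1+p+1}\big(B_n+\Phi_n(\ell)\big).$$

We may multiply this bound by $Z^{4\gamma_1}(1+\delta/r_n)^{-2\gamma_1}$, which is at least one.

In both cases, the conditional regret is at most a constant times a fixed power of $Z$ times the right side of (12). Taking expectations completes the proof. ■

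*Theorem 1:* Consider a model in the general class or the monotonic class, with the corresponding $p$. With the applicable schedule among S1–S3, the multi-scale policy satisfies

$$\mathsf{Reg}(T)\le\mathsf{Reg}(\infty)\lesssim\Psi(\delta)$$

for every $T$ and every $\theta_*$ with margin $\delta>0$. If $p>\gamma_1$, schedule S4 gives instead

$$\mathsf{Reg}(\infty)\lesssim K^{(1-\gamma_1/p)/2}\,\delta^{-\gamma_1}.$$

*Proof:* We sum (12) over $n=1,2,4,\ldots$. Note that

$$(1+\delta/r_n)^{-2\gamma_1}\le\min\{1,(n\delta^{2\gamma_1})^{-1}\}.$$

Apart from the factor $L_n$ or $\Lambda$, the budget $B_n$ is a power of $n$ with exponent in $(0,1)$. Thus $\sum_nB_n(1+\delta/r_n)^{-2\gamma_1}$ is at most a constant times the budget at $n\asymp\delta^{-2\gamma_1}$. This has the claimed order for each schedule.

When $r_n\le\delta$, choose $\ell=0$. Then $\Phi_n(0)\le B_n$, so these epochs are accounted for.

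It remains to sum $\Phi_n(\ell)$, for suitable choices of $\ell$, over the epochs with $r_n>\delta$. Let $\ell_n=\lceil\log_2(r_n/\delta)\rceil$, so that $\delta/2<w_{\ell_n}\le\delta$.

- **S1.** We have $\Phi_n(\ell_n)\lesssim\delta^{-\gamma_1}(\delta/r_n)^\eta$. The sum is $\lesssim\delta^{-\gamma_1}$.
- **S2.** Choose $\ell=\min\{\ell_n,L_n\}$. Since $nw_{L_n}^{\gamma_2}\le1$, we have $\Phi_n(\ell)\lesssim\delta^{-\gamma_1}$. The number of these epochs is $\lesssim\ln(2/\delta)$.
- **S3.** If $\omega_n\le\delta$, then $\Phi_n(\ell_n)\lesssim\delta^{-\beta}(\omega_n/\delta)^\eta$. If $\omega_n>\delta$, choose $\ell$ with $\omega_n/2<w_\ell\le\omega_n$; then (8) gives $\Phi_n(\ell)\lesssim\omega_n^{-\beta}$. Both geometric sums are $\lesssim\delta^{-\beta}$.
- **S4.** We have $\Phi_n(\ell_n)\lesssim\Lambda\delta^{-\gamma_1}2^{-\eta|\ell_n-\ell_K|}$. Each value of $\ell_n$ occurs in at most $2\gamma_1+1$ epochs, so the sum is $\lesssim\Lambda\delta^{-\gamma_1}$. ■

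### D. Lower Bounds

*1) Model:* Assumption 1 cannot hold if $D_1$ is too large. For the lower bounds, put $c_0=D_1\sqrt{d+1}$ and assume

$$c_0\le\min\Big\{\frac1{7\sqrt{d+3}},\ \frac{D_2}{\gamma_1+1}\Big\}.\tag{16}$$

Choose integers $n,N$ and numbers $w,g$ such that, with $r=r_n\le1/2$,

$$0<w\le r/4,\qquad1\le N\le\frac1d\Big(\frac r{4w}\Big)^p,\qquad n^{-1/2}\le g\le w^{\gamma_2}.\tag{17}$$

The set $w\mathbb Z^d\cap[r/2,r]^d$ has $m\ge r/(4w)$ points per side.

For the general class, choose distinct points $x_1,\ldots,x_N$ from this set, and put

$$\phi_k(\theta)=\big(1-\|x_k-\theta\|/w\big)_+.$$

For the monotonic class, choose distinct points with equal coordinate sums. This is possible because there are at most $dm$ different sums, so one of them is shared by at least $m^{d-1}/d$ points. Put

$$\phi_k(\theta)=\big(1-\|(x_k-\theta)_+\|/w\big)_+,$$

where the inner positive part is taken coordinatewise. This function is nondecreasing in each coordinate.

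In both classes, $\phi_k$ is $1/w$-Lipschitz and $\phi_k(x_l)=\mathbb 1\{k=l\}$. For the monotonic class, the latter holds because $x_k-x_l$ has a coordinate of at least $w$ whenever $k\ne l$.

Let $x_0=(r/8,\ldots,r/8)$ and $\phi_0\equiv1/2$. The model has arms $0,\ldots,N$ and $J=d+1$ independent Bernoulli sub-rewards with equal weights. Their means are

$$\mu_{j,k}(\theta)=\tfrac12+c_0\theta_j^{\gamma_1}\quad(j\le d),\qquad\mu_{d+1,k}(\theta)=\tfrac12+c_0\theta_1^{\gamma_1}+c_0g\,\phi_k(\theta).$$

All means lie in $[1/2,3/4]$. Identifiability follows from $|x^{\gamma_1}-y^{\gamma_1}|\ge|x-y|^{\gamma_1}$. Hölder continuity follows from (16) and $g\min\{1,s/w\}\le s^{\gamma_2}$.

For $d=1$, both sub-functions of the monotonic construction satisfy the identifiability inequality separately. That construction therefore meets the hypotheses of [1, Theorem 1].

*2) Regret Analysis:* The next lemma shows that a policy must either test many arms at $x_0$ or overlook the best arm at some $x_k$.

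*Lemma 5:* In this model, $r/8\le\delta(x_0)\le r$, and $w/2\le\delta(x_k)\le r$ for $k\ge1$. Every policy has $\mathsf{Reg}(n)\gtrsim N/g$ at $x_0$, or $\mathsf{Reg}(n)\gtrsim ng$ at some $x_k$ with $k\ge1$.

*Proof:* All $\phi_k$ with $k\ge1$ vanish within distance $r/8$ of $x_0$. Within distance $w/2$ of $x_k$, we have $\phi_k\ge1/2\ge\phi_l$ for $l\ne k$. This gives the lower bounds on the margins.

For each $k\ge0$, arm $k$ is the unique best arm at $x_k$, and every other arm has gap at least $c_0g/(2J)$ there. The points are within distance $r$ of one another, which gives the upper bounds on the margins.

Let $T_k$ count the plays of arm $k$ in the first $n$ rounds, and let $P_k$ be the law of these rounds at $x_k$. If $\sum_{k\ge1}\mathbb E_0T_k>N/(4g^2)$, the first alternative holds.

Otherwise, some $k\ge1$ has $\mathbb E_0T_k\le1/(4g^2)\le n/4$. Markov's inequality gives $P_0\{T_k\le n/2\}\ge1/2$.

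Between $x_0$ and $x_k$, each sub-reward mean changes by at most $c_0/\sqrt n$, except that the last sub-reward of arm $k$ changes by a further $c_0g$. Bernoulli laws with means $x,y\in[1/2,3/4]$ have relative entropy at most $6(x-y)^2$. The chain rule and (16) give

$$\mathrm{KL}(P_0,P_k)\le6c_0^2\big(d+2+2g^2\,\mathbb E_0T_k\big)\le\tfrac18.$$

By Pinsker's inequality, $P_k\{T_k\le n/2\}\ge1/4$. The regret at $x_k$ is then at least $c_0ng/(16J)$. ■

*Theorem 2:* Assume (16). Fix either class, with its value of $p$, and let $\delta_0>0$.

1. Some model in the class forces every policy to have a parameter with margin $\delta\in(0,\delta_0]$ at which
$$\mathsf{Reg}(\infty)\gtrsim\begin{cases}\delta^{-\gamma_1},&p\le\gamma_1,\\ \delta^{-\beta},&p>\gamma_1.\end{cases}$$
2. If $p>\gamma_1$, then for every $K\ge2$, some $K$-armed model in the class forces every policy to have a parameter with margin $\delta\in(0,\delta_0]$ at which
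$$\mathsf{Reg}(\infty)\gtrsim K^{(1-\gamma_1/p)/2}\,\delta^{-\gamma_1}.$$

The implied constants do not depend on $\delta_0$ or $K$.

*Proof:* Each choice below satisfies (17) and $r\le\delta_0$ once $n$ is large enough.

For $p\le\gamma_1$, take $N=1$, $w=r/(4d)$ and $g=n^{-1/2}$. Then $N/g=ng=r^{-\gamma_1}$, and both margins are of order $r$.

For $p>\gamma_1$, take $w=\omega_n$, $g=w^{\gamma_2}$ and $N=\lfloor(r/(4w))^p/d\rfloor$. These choices are valid because $\omega_n/r_n\to0$ and $\beta>\gamma_2$. By (8),

$$N/g\gtrsim r^{-\beta}\gtrsim\delta(x_0)^{-\beta},\qquad ng=w^{-\beta}\gtrsim\delta(x_k)^{-\beta}.$$

For the second claim, take $N=K-1$, $w=r/(4(dK)^{1/p})$ and $g=K/(\Lambda\sqrt n)$. Then

$$N/g\ge\tfrac12\Lambda r^{-\gamma_1}\gtrsim\Lambda\,\delta(x_0)^{-\gamma_1},\qquad ng=\Lambda K^{\gamma_1/p}r^{-\gamma_1}\gtrsim\Lambda\,\delta(x_k)^{-\gamma_1}.$$

In each case, Lemma 5 completes the proof. ■

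Theorem 2 concerns bounds that one policy satisfies at every parameter, as in [1] and in Theorem 1. It does not rule out a better bound for a policy tuned to a known margin.

### E. Switching Costs

Suppose each change of arm costs $C_{\rm sw}$. The policy needs no modification, because it changes arms only between trials and at the ends of the block in Step 4.

*Theorem 3:* If the best arm at $\theta_*$ is unique, the expected total number of switches satisfies the bounds of Theorem 1. In particular, under S1–S3, the regret plus the expected switching cost is $\lesssim(1+C_{\rm sw})\Psi(\delta)$.

*Proof:* Call a trial or a Step 4 block *bad* if it uses a suboptimal arm. Every switch begins or ends a bad trial or block, so it suffices to count these.

In Case A of Lemma 4, bad trials occur only in phases with $\epsilon_i\ge\kappa/\sqrt n$. The Step 4 block can be bad only if such a phase exists. Since $H_i\ge1$, Lemma 3 bounds the count by twice the sum in (14).

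In Case B, the count is at most $1+\sum_iH_i\lesssim\kappa B_n$, by (15).

Both quantities were bounded in the proof of Lemma 4, so the expected count in epoch $n$ satisfies (12). The summation in the proof of Theorem 1 applies unchanged. ■

## IV. Application to Cellular Coverage Optimization

In the coverage model of [1, Sec. IV], the arms are transmit power levels. The two unknowns are the radius of the intended area and the received macrocell power. The coverage sub-function decreases in both unknowns, and the sub-function for macrocell users increases in both. Thus $d=2$ and $p=1<\gamma_1$.

Whenever the normalized model satisfies Assumption 1 and has a unique best level, Theorem 3 bounds the regret and switching cost together by $O((1+C_{\rm sw})\delta^{-\gamma_1})$. For fixed constants in Assumption 1, adding power levels affects this bound only through the margin.

Theorem 2 shows that monotonicity matters here. For $\gamma_1<2$, no bound of this order holds uniformly in $K$ over general two-parameter models. We do not verify Assumption 1 for a particular propagation law.

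## V. Conclusion

We have determined the optimal margin exponent of bounded regret for generalized global bandits in every dimension. It equals $\gamma_1$ while the effective dimension is at most $\gamma_1$, and it is the root of (2) beyond that point. Monotonic sub-rewards lower the effective dimension by exactly one. The bounds are tight up to constants for $p\ne\gamma_1$, and they persist under switching costs. Whether the logarithm at $p=\gamma_1$ can be removed remains open.
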